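\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
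\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax regression under equalized odds constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equalized odds (EO) asks that a prediction be independent of the sensitive attribute given the true response. For binary responses, EO can be learned at the parametric rate by reduction to weighted risk minimization. A real-valued response creates a continuum of constraints, and the number of observations needed to meet them has remained unknown. We determine this number. Without regularity in the response, no sample size is enough. If the conditional laws given the response are $\beta$-H\"older with $\beta\ge1/4$, the minimax rate for competing with the best fair mixture of $e^d$ predictors, for $\log n\lesssim d\lesssim n$, is
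\[
\Big(\frac dn\Big)^{1/2}+\Big(\frac d{n^2}\Big)^{\beta/(4\beta+1)}+\Big(\frac d{n^{2\beta+1}}\Big)^{1/(4\beta+4)} .
\]
In the Lipschitz case the sample complexity is $d\eps^{-2}+d^{1/3}\eps^{-8/3}$. The corresponding exponent $3/8$ lies strictly between the exponent $1/3$ for estimating the conditional laws and the exponent $2/5$ for testing conditional independence. The rate is attained with polynomially many calls to a weighted risk minimization oracle, without estimating any conditional law and without any condition on the marginal law of the bounded response. For post-processing a discretized score, the same algorithm runs in polynomial time and attains the faster testing rate, which is optimal there.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictions of claim amounts, medical costs or grades are used to make decisions about people. When the response $Y$ has different distributions in the groups defined by a sensitive attribute $S$, one may accept that predictions differ across groups, provided that the difference is explained by $Y$. This is \emph{equalized odds} (EO), also called separation: the prediction $\widehat Y$ must be independent of $S$ conditionally on $Y$ \citep{hardt}. Two policyholders with the same actual cost should then face the same distribution of premiums, whatever their groups.

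For binary $Y$, the statistical theory of EO is well developed. The criterion consists of finitely many moment constraints. Given a class of complexity $d$, one can match the best fair randomized classifier up to $\sqrt{d/n}$ in both risk and fairness, using only a weighted classification oracle \citep{woodworth,agarwal18}. For continuous $Y$ there is one constraint per response value, and no value is observed twice. This raises the question studied here: \emph{how many observations does it take to learn an accurate regressor that satisfies EO, and can a reduction to risk minimization achieve this number?}

Two answers suggest themselves. If fairness requires estimating the law of $(\widehat Y,S)$ given $Y$, the rate under Lipschitz regularity should be $n^{-1/3}$ \citep{stone}. If it only requires testing candidates for conditional independence, the rate should be $n^{-2/5}$ \citep{neykov}. We show that the exponent is in fact $3/8$.

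\paragraph{Related work.}
Finite-sample theory for fair regression mostly concerns demographic parity. \citet{agarwal19} reduce it to weighted classification by imposing parity at the thresholds of a grid. They also treat bounded group loss, but not EO. \citet{chzhen} and \citet{charpentier} post-process a regressor by minimizing a Lagrangian pointwise over a grid, the latter with constraints at selected thresholds only. \citet{fukuchi} obtains minimax rates. None of these constraints conditions on $Y$.

For EO with a real response, \citet{woodworth} propose a second-moment relaxation, and \citet{oneto} prove generalization bounds once $Y$ has been replaced by a fixed set of bins. These results control a surrogate of EO. \citet{mary} and \citet{romano} penalize an estimate of conditional dependence, and the latter give a test that is valid when the law of $S$ given $Y$ is known. \citet{tang} study attainability at the population level and stress the role of randomized predictions. To our knowledge, no minimax rate was known for learning under EO with a continuous response.

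The closest statistical results concern the audit of one fixed predictor. Conditional independence cannot be tested without assumptions \citep{shah}. Optimal tests use statistics of order four within bins of the conditioning variable \citep{canonne,neykov}. Our statistic is of this kind, with differences of neighbouring observations as in \citet{rice}.

\paragraph{Our framework.}
We follow the reductions literature in comparing the learner with the best fair \emph{mixture} of predictors from a given class. Unfairness is measured at a finite set of prediction thresholds, by the conditional covariance with group membership given the exact value of $Y$. The number of thresholds enters the rates only through its logarithm, so the set may be a single cutoff or a very fine grid.

\paragraph{Why is testing not enough?}
A mixture can be fair although none of its components is, because their violations cancel at every response value. The learner must then find the cancelling weights, which requires estimating a violation. However, if the violation oscillates on $k\gg d$ intervals, mixtures of $e^d$ smooth predictors can cancel every such pattern only up to amplitude about $k^{-\beta}\sqrt{d/k}$. Equating this with the noise level $\sqrt{k/n}$ gives the new exponent. The geometry is akin to that of convex aggregation \citep{tsybakov}, here acting on the constraint.

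\paragraph{Contributions.}
(i) We prove lower bounds valid for all learning rules, and show that no distribution-free guarantee exists (Section~\ref{sec:setting}). (ii) We give an oracle-efficient algorithm that matches them up to constants (Section~\ref{sec:algorithm}). (iii) We show that post-processing a discretized score admits the testing rate, and that this is optimal (Section~\ref{sec:post}).

\section{Statistical setting}
\label{sec:setting}

\paragraph{Data and risk.}
We observe a sample $\cD_n$ of $n\ge4$ independent copies of $(X,S,Y)\sim P$. Here $X\in\cX$, the attribute $S$ lies in a finite set $\cS$, and $Y\in[0,1]$. A \emph{randomized predictor} $Q$ draws $\widehat Y\in[0,1]$ from a law that depends on $(X,S)$. Its risk is $R(Q):=\E[\ell(Y,\widehat Y)]$, where $\ell$ takes values in $[0,1]$ and is $2$-Lipschitz in its second argument. The squared and absolute losses are examples. A \emph{learning rule} maps $\cD_n$, and possibly a random seed, to a randomized predictor $\widehat Q$.

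\paragraph{Predictor classes and mixtures.}
Let $\cF$ be a class of functions $f:\cX\times\cS\to[0,1]$ that contains a constant. We take it countable to avoid questions of measurability. Its elements may ignore $s$, so the case where $S$ is unavailable at prediction time is included. We write $\Delta(\cF)$ for the finitely supported probability measures on $\cF$. Such a mixture predicts $f(X,S)$ with $f$ drawn independently. Let $\cA_z:=\{\{f\le z\}:f\in\cF\}$. We say that $\cF$ has \emph{complexity at most $d$} if
\[
\min\big\{\log|\cA_z|,\ \mathrm{VC}(\cA_z)\log n\big\}\le d\qquad\text{for all }z\in[0,1].
\]
This holds if $\log|\cF|\le d$, or if the pseudo-dimension of $\cF$ is at most $d/\log n$.

\paragraph{Regularity in the response.}
Fix a set $\cZ\subset[0,1)$ of $K$ thresholds. For $\beta,H>0$, let $\Sigma(\beta,H)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,r:=\lceil\beta\rceil-1$ are bounded by $H$, and whose $r$-th derivative is $(\beta-r)$-H\"older with constant $H$.

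\begin{assumption}[Smoothness]
\label{ass:smooth}
For all $f\in\cF$, $z\in\cZ$ and $s\in\cS$, the functions $y\mapsto\proba(S=s\mid Y=y)$ and $y\mapsto\proba(f(X,S)\le z,\,S=s\mid Y=y)$ have versions in $\Sigma(\beta,H)$.
\end{assumption}

We denote by $\cP_\beta(\cF)$ the set of such $P$. The marginal law of $Y$ is arbitrary, and group probabilities need not be bounded below. Throughout, $c,C>0$ depend only on $(\beta,H,|\cS|)$ and may change from line to line.

\subsection{EO-fair predictor}

For $j=(z,s)\in\cJ:=\cZ\times\cS$, define the \emph{violation function} and the \emph{unfairness} of $Q$ by
\[
\gamma_{Q,j}(y):=\Cov\big(\one\{\widehat Y\le z\},\one\{S=s\}\mid Y=y\big),
\qquad
\cU(Q):=\max_{j\in\cJ}\|\gamma_{Q,j}\|,
\]
where $\|g\|^2:=\E[g(Y)^2]$. If $\widehat Y$ takes values in $\cZ\cup\{1\}$, then $\cU(Q)=0$ is exactly EO. With two groups $s,s'$ and $e(y):=\proba(S=s\mid Y=y)$,
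\[
\gamma_{Q,(z,s)}(y)=e(y)(1-e(y))\big\{\proba(\widehat Y\le z\mid Y=y,S=s)-\proba(\widehat Y\le z\mid Y=y,S=s')\big\}.
\]
Thus $\cU$ measures the gap between the groups' prediction CDFs at equal response, wherever both groups are present. For a tolerance $\alpha\ge0$, the benchmark is
\[
R^\star_\alpha:=\inf\{R(Q):Q\in\Delta(\cF),\ \cU(Q)\le\alpha\}.
\]
The constant predictor is always feasible.

\subsection{Cost of a continuous response}

In this subsection $|\cS|=2$, $1/2\in\cZ$, and $\ell$ is the squared or the absolute loss. Learning rules are not required to output an element of $\Delta(\cF)$.

\paragraph{Necessity of regularity.}
The first statement is a learning counterpart of the hardness result of \citet{shah}.

\begin{proposition}[No distribution-free guarantee]
\label{prop:imposs}
There is a class $\cF$ of four predictors such that, for every $n$, any learning rule with $\sup_P\{\E R(\widehat Q)-R^\star_0\}\le1/100$ has $\sup_P\E\,\cU(\widehat Q)\ge10^{-5}$.
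\end{proposition}

\paragraph{Lower bound under smoothness.}
Define
\[
\rho_n(d):=\Big(\frac d{n^2}\Big)^{\frac\beta{4\beta+1}},\qquad
\kappa_n(d):=\Big(\frac d{n^{2\beta+1}}\Big)^{\frac1{4\beta+4}},\qquad
\eps_n(d):=\sqrt{\frac dn}+\rho_n(d)+\kappa_n(d).
\]
With $\nu:=n/d^{2\beta+1}$, we have
\begin{equation}
\label{eq:regimes}
\rho_n(d)^2=\frac dn\,\nu^{1/(4\beta+1)},\qquad \kappa_n(d)^2=\frac dn\,\nu^{1/(2\beta+2)} .
\end{equation}
The parametric term dominates when $\nu\le1$. When $\nu\ge1$, the leading term is $\rho_n$ for $\beta\le1/2$ and $\kappa_n$ for $\beta\ge1/2$.

\begin{theorem}[Lower bound on unfairness]
\label{thm:lower}
For every $\beta>0$ there is $H_0(\beta)\ge1$ with the following property. Let $H\ge H_0(\beta)$ and $10\log n\le d\le n^{1/(2\beta+1)}$. There is a class $\cF$ with $\log|\cF|\le d$ such that, for every learning rule,
\[
\sup_{P\in\cP_\beta(\cF)}\big\{\E R(\widehat Q)-R^\star_0\big\}\le\frac1{100}
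\quad\Longrightarrow\quad
\sup_{P\in\cP_\beta(\cF)}\E\,\cU(\widehat Q)\ge c\,\eps_n(d).
\]
\end{theorem}

The bound holds even though a constant excess risk is allowed. In the hard instances the law of $(S,Y)$ is fixed, so knowing it does not help. The proof also bounds the $L^1$ norm of the violation function, so the rate is not an effect of using $L^2$.

\section{Data-driven algorithm}
\label{sec:algorithm}

The algorithm estimates each $\|\gamma_{Q,j}\|^2$ directly, by a quadratic form in $Q$, and then looks for an approximate stationary point of a penalized risk. Let $\cF$ have complexity at most $d$, let $\delta\in(0,1)$, and set
\[
D:=d+\log(n|\cJ|/\delta).
\]

\paragraph{Matched quadruples.}
Discarding at most three observations, assume $n=4N$. Relabel the sample so that $Y_1\le\dots\le Y_n$, breaking ties by the original index. For $j=(z,s)$, write $h_i(f):=\one\{f(X_i,S_i)\le z\}$ and $\sigma_i:=\one\{S_i=s\}$. Define $Z_j(f),Z'_j(f)\in[-1/2,1/2]^N$ by
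\begin{align*}
Z_j(f)_i&:=\tfrac12\big(h_{4i-3}(f)-h_{4i-2}(f)\big)(\sigma_{4i-3}-\sigma_{4i-2}),\\
Z'_j(f)_i&:=\tfrac12\big(h_{4i-1}(f)-h_{4i}(f)\big)(\sigma_{4i-1}-\sigma_{4i}).
\end{align*}
Given the responses, these are two independent and nearly unbiased measurements of $\gamma_{f,j}(Y_{4i})$.

\paragraph{Empirical unfairness.}
Equip $\R^N$ with $\langle u,v\rangle_N:=N^{-1}\sum_iu_iv_i$ and the norm $\|\cdot\|_N$. For $k\ge1$, let $\Pi_k$ be the orthogonal projection onto the vectors $(g(Y_{4i}))_{i\le N}$, where $g$ is a polynomial of degree less than $\beta$ on each of $k$ equal subintervals of $[0,1]$. Put
\[
m:=\big\lceil(n^2/D)^{1/(4\beta+1)}\big\rceil,\qquad\Pi:=\Pi_m .
\]
We identify $f$ with the point mass at $f$. We extend $Z_j$, $Z_j'$, $\gamma_{\cdot,j}$ and the empirical risk $\widehat R$ linearly to finitely supported signed measures $V$ on $\cF$, and define
\[
G_j(V):=\langle\Pi Z_j(V),\Pi Z'_j(V)\rangle_N .
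\]
The squared norm of a single copy would be inflated by its variance, of order $m/n$. The product of two copies has no such term, but it is in general not convex in $V$.

\paragraph{Lagrangian form.}
Given a slack $\eta>0$, set $\tau:=(\alpha+2\eta)^2$ and
\[
\Phi(Q):=\widehat R(Q)+n^2\sum_{j\in\cJ}\big(G_j(Q)-\tau\big)_+^2 .
\]
With the multipliers $\lambda_j:=2n^2(G_j(Q)-\tau)_+$, the differential of $\Phi$ at $Q$ is
\[
\cL_Q(V):=\widehat R(V)+\sum_{j\in\cJ}\lambda_j\Big\{\langle\Pi Z_j(Q),Z'_j(V)\rangle_N+\langle\Pi Z'_j(Q),Z_j(V)\rangle_N\Big\}.
\]
Since $Z_j(f)$ and $Z_j'(f)$ are linear in the indicators $h_i(f)$, minimizing $\cL_Q$ over $\cF$ is a problem of the form
\begin{equation}
\label{eq:oracle}
\min_{f\in\cF}\ \sum_{i=1}^n\Big\{\frac1n\ell\big(Y_i,f(X_i,S_i)\big)+\sum_{z\in\cZ}w_{i,z}\one\{f(X_i,S_i)\le z\}\Big\}
\end{equation}
with explicit real weights $w_{i,z}$. This is the type of weighted problem that \citet{agarwal19} solve for demographic parity. We assume an oracle that returns a minimizer.

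\paragraph{Fair predictor.}
Start with $Q$ equal to the constant predictor, and repeat the following Frank--Wolfe step.
\begin{enumerate}
\item Call the oracle to obtain $f\in\argmin_{\cF}\cL_Q$.
\item If $\cL_Q(Q)-\cL_Q(f)\le n^{-1/2}$, return $\widehat Q:=Q$.
\item Otherwise replace $Q$ by $(1-t)Q+tf$, where $t:=1/(3|\cJ|n^{5/2})$.
\end{enumerate}

\subsection{Theoretical study}

\paragraph{Uniform accuracy of the statistic.}
The main step is a bound that improves as the true violation decreases, and that holds for differences of mixtures too. We write $\|V\|_1:=\sum_f|V(f)|$.

\begin{proposition}[Uniform deviation]
\label{prop:key}
Suppose that Assumption~\ref{ass:smooth} holds with $\beta\ge1/4$, and that $D\le n$. There is $C_0=C_0(\beta,H,|\cS|)\ge1$ such that, for $\eta\ge C_0\,\eps_n(D)$, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:key}
\big|G_j(V)-\|\gamma_{V,j}\|^2\big|\le\eta\|\gamma_{V,j}\|+\eta^2
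\qquad\text{for all }j\in\cJ\text{ and }\|V\|_1\le2 .
\end{equation}
\end{proposition}

In particular, $G_j(Q-Q')\ge-5\eta^2/4$ for any two mixtures. The lack of convexity is therefore no larger than the statistical error, and a stationary point suffices.

\paragraph{Risk and constraint violation.}
This leads to the following guarantee.

\begin{theorem}[Oracle-efficient learning under EO]
\label{thm:upper}
The algorithm always stops after at most $6|\cJ|n^3+1$ oracle calls. Under the conditions of Proposition~\ref{prop:key}, for any $\alpha\ge0$, with probability at least $1-\delta$,
\[
R(\widehat Q)\le R^\star_\alpha+C\sqrt{\frac Dn}
\qquad\text{and}\qquad
\cU(\widehat Q)\le\alpha+4\eta .
\]
\end{theorem}

Three features deserve comment. First, the excess risk is parametric: the continuous response affects only the fairness term. Second, the guarantee conditions on the exact value of $Y$, although the algorithm uses bins. Third, no strict feasibility or bound on the optimal multipliers is needed, so $\alpha=0$ is allowed.

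\paragraph{Minimax rate.}
We now combine the upper and lower bounds.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
Let $\beta\ge1/4$, $H\ge H_0(\beta)$, $|\cS|=2$, $1/2\in\cZ$, $K\le n$ and $10\log n\le d\le n/2$. For the absolute loss,
\[
c\,\eps_n(d)\le\sup_{\log|\cF|\le d}\ \inf_{\widehat Q}\ \sup_{P\in\cP_\beta(\cF)}
\max\big\{\E R(\widehat Q)-R^\star_0,\ \E\,\cU(\widehat Q)\big\}\le C\,\eps_n(d),
\]
where the first supremum is over classes on arbitrary feature spaces. The same holds for the squared loss when $d\le n^{1/(2\beta+1)}$.
\end{corollary}

For $\beta=1$, the rate is $\sqrt{d/n}+d^{1/8}n^{-3/8}$, which gives the sample complexity stated in the abstract.

\begin{remark}[Scope]
\label{rem:scope}
For $\beta<1/4$, the proof of Theorem~\ref{thm:upper} applies after adding $n^{-\beta}$ to $\eps_n$. We do not know whether this term is necessary. Since $R^\star_\alpha\le R^\star_0$, Theorem~\ref{thm:lower} shows that the slack in Theorem~\ref{thm:upper} is also optimal when $\alpha$ is at most a small multiple of $\eps_n$. We do not claim optimality for larger $\alpha$.
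\end{remark}

\subsection{Implementation details and practical choices}

\paragraph{Choosing $\cZ$.}
If decisions depend on a few cutoffs, these can serve as $\cZ$. To control the whole conditional law of the prediction, round the predictors up to a grid of step $1/n$ and use its points below $1$. This changes each risk by at most $2/n$, does not increase the complexity, and adds $O(\log n)$ to $D$.

\paragraph{Choosing $m$ and $\eta$.}
The resolution $m$ balances the squared bias $m^{-2\beta}$ against the fluctuation $\sqrt{mD}/n$ of the product statistic. Both $m$ and $\eta$ use knowledge of the smoothness class.

\paragraph{Cost of an iteration.}
Applying $\Pi$ amounts to one polynomial least-squares fit per bin. The vectors $Z_j(Q)$ and $Z'_j(Q)$ are updated linearly. An iteration thus costs $O(n|\cJ|)$ operations besides the oracle call. We have not optimized the number of iterations.

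\section{Particular setting: post-processing a discretized score}
\label{sec:post}

Let $g:\cX\times\cS\to[M]$ be a fixed score, for instance a rounded regressor trained on other data. Let $\cY\subset[0,1]$ be a finite grid containing $0$ and $1$, and take $\cZ=\cY\setminus\{1\}$. The regression analogue of the derived predictors of \citet{hardt} is $\Delta(\cF_g)$, where
\[
\cF_g:=\big\{(x,s)\mapsto\varphi(g(x,s),s)\ :\ \varphi:[M]\times\cS\to\cY\big\}.
\]
This class has complexity at most $d=M|\cS|$. Problem~\eqref{eq:oracle} separates over the pairs (score, group). As for the demographic parity Lagrangians of \citet{chzhen} and \citet{charpentier}, it is solved by a pointwise search over the grid:
\[
\varphi(b,s)\in\argmin_{v\in\cY}\sum_{i:\,g(X_i,S_i)=b,\ S_i=s}\Big\{\frac1n\ell(Y_i,v)+\sum_{z\in\cZ}w_{i,z}\one\{v\le z\}\Big\}.
\]
The whole algorithm therefore takes polynomially many arithmetic operations. Moreover, for each $j$ the violation functions span a space of dimension at most $d$, and the term $\kappa_n$ disappears.

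\begin{theorem}[Optimal EO post-processing]
\label{thm:post}
\leavevmode
\begin{enumerate}
\item[(i)] For $\cF=\cF_g$ and $d=M|\cS|$, Proposition~\ref{prop:key} and Theorem~\ref{thm:upper} hold with $\eps_n(D)$ replaced by $\sqrt{D/n}+\rho_n(D)$.
\item[(ii)] Let $|\cS|=2$, $1/2\in\cY$, $H\ge H_0(\beta)$ and $2\le M\le n^{1/(2\beta+1)}$, and let $\ell$ be the squared or the absolute loss. There is a score $g$ such that every learning rule with $\E R(\widehat Q)-R_0^\star\le1/100$ on $\cP_\beta(\cF_g)$ has $\E\,\cU(\widehat Q)\ge c\,\rho_n(M)$ for some $P\in\cP_\beta(\cF_g)$.
\end{enumerate}
\end{theorem}

For $K\le n$ and $\log n\le M\le n^{1/(2\beta+1)}$, the two bounds match up to constants. In the Lipschitz case the rate is $M^{1/5}n^{-2/5}$.

\section{Overall conclusion}

Under smoothness in the response, EO can be learned in regression with the type of oracle used for demographic parity. Post-processing a discretized score has the same exponent as auditing one predictor. Competing with all fair mixtures of a general class is strictly harder once $\beta>1/2$, yet remains easier than estimating the conditional laws. Adaptation to unknown $\beta$, vector responses and the regimes in Remark~\ref{rem:scope} remain open.

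\section*{Impact Statement}

These results quantify the data needed to support a claim of equalized odds in regression. Proposition~\ref{prop:imposs} shows that such a claim rests on a regularity assumption, which should be reported with it. The fair predictors are randomized, which may be unacceptable for some individual decisions. Finally, EO treats the recorded response as a legitimate ground for different predictions, and does not correct bias in that response.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2018)]{agarwal18} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem[Agarwal et~al.(2019)]{agarwal19} A.~Agarwal, M.~Dud\'ik, and Z.~S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. \emph{ICML}, 2019.
\bibitem[Boucheron et~al.(2005)]{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
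\bibitem[Canonne et~al.(2018)]{canonne} C.~Canonne, I.~Diakonikolas, D.~Kane, and A.~Stewart. Testing conditional independence of discrete distributions. \emph{STOC}, 2018.
\bibitem[Charpentier et~al.(2026)]{charpentier} A.~Charpentier, C.~Denis, R.~Elie, M.~Hebiri, and F.~Hu. Fair regression under localized demographic parity constraints. arXiv:2603.25224, 2026.
\bibitem[Chzhen et~al.(2020)]{chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression via plug-in estimator and recalibration with statistical guarantees. \emph{NeurIPS}, 2020.
\bibitem[Devroye and Lugosi(1995)]{devroye} L.~Devroye and G.~Lugosi. Lower bounds in pattern recognition and learning. \emph{Pattern Recognition}, 28, 1995.
\bibitem[Fukuchi(2025)]{fukuchi} K.~Fukuchi. Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947, 2025.
\bibitem[Giannopoulos and Hartzoulaki(2002)]{gh} A.~Giannopoulos and M.~Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.}, 28, 2002.
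\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem[Haussler(1995)]{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem[Ingster and Suslina(2003)]{ingster} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Lacoste-Julien(2016)]{lacoste} S.~Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Mary et~al.(2019)]{mary} J.~Mary, C.~Calauz\`enes, and N.~El Karoui. Fairness-aware learning for continuous attributes and treatments. \emph{ICML}, 2019.
\bibitem[Neykov et~al.(2021)]{neykov} M.~Neykov, S.~Balakrishnan, and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49, 2021.
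\bibitem[Oneto et~al.(2020)]{oneto} L.~Oneto, M.~Donini, and M.~Pontil. General fair empirical risk minimization. \emph{IJCNN}, 2020.
\bibitem[Rice(1984)]{rice} J.~Rice. Bandwidth choice for nonparametric regression. \emph{Ann. Statist.}, 12, 1984.
\bibitem[Romano et~al.(2020)]{romano} Y.~Romano, S.~Bates, and E.~Cand\`es. Achieving equalized odds by resampling sensitive attributes. \emph{NeurIPS}, 2020.
\bibitem[Shah and Peters(2020)]{shah} R.~Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Stone(1982)]{stone} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Tang and Zhang(2022)]{tang} Z.~Tang and K.~Zhang. Attainability and optimality: the equalized odds fairness revisited. arXiv:2202.11853, 2022.
\bibitem[Tsybakov(2003)]{tsybakov} A.~Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
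\bibitem[Wainwright(2019)]{wainwright} M.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[Woodworth et~al.(2017)]{woodworth} B.~Woodworth, S.~Gunasekar, M.~Ohannessian, and N.~Srebro. Learning non-discriminatory predictors. \emph{COLT}, 2017.
\bibitem[Xu and Raginsky(2017)]{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\paragraph{Appendix overview.}
Section~\ref{app:tools} states the standard results that we use. Section~\ref{app:proofs} contains the proofs, in the order of the main text.

\section{Auxiliary results}
\label{app:tools}

\begin{description}
\item[(F1) Bounded noise.] Let $\xi\in\R^N$ have independent centered coordinates, each in an interval of length $1$, and let $x\ge1$. For fixed $u$, with probability at least $1-2e^{-x}$, we have $|\langle u,\xi\rangle_N|\le\|u\|_N\sqrt{x/N}$. For a fixed matrix $B$ of rank $q$ and operator norm at most $1$, with probability at least $1-e^{-x}$, we have $\|B\xi\|_N\le C\sqrt{(q+x)/N}$. The first bound is Hoeffding's inequality. The second follows by applying it on a $1/2$-net of the unit sphere of the range of $B$.

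\item[(F2) VC classes.] A class of sets of VC dimension $v$ contains a $t$-net, for the distance $P(A\triangle A')$, of size at most $e(v+1)(2e/t)^v$ \citep{haussler}. With probability at least $1-e^{-x}$, all pairs $A,A'$ in the class satisfy $P_n(A\triangle A')\le2P(A\triangle A')+C(v\log n+x)/n$, where $P_n$ is the empirical measure and $x\ge1$ \citep[Theorem~5.1, with Sauer's lemma]{bbl}.

\item[(F3) Empirical norms] \citep[Theorem~14.1]{wainwright}. Let $\cG$ be a star-shaped class of functions bounded by $1$. For i.i.d.\ $Y_i$ and independent uniform signs $\zeta_i$, put $\|g\|_n^2:=n^{-1}\sum_ig(Y_i)^2$ and
\[
\mathfrak R(t):=\E\sup_{g\in\cG,\,\|g\|\le t}\Big|\frac1n\sum_i\zeta_ig(Y_i)\Big|.
\]
There are absolute constants $c_1,c_2>0$ such that, if $\mathfrak R(t)\le t^2$ and $nt^2\ge c_1\log n$, then $\sup_{\cG}|\|g\|_n-\|g\||\le c_1t$ with probability at least $1-c_1e^{-c_2nt^2}$.

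\item[(F4) Mutual information] \citep{xu}. If $\phi(\omega,u)$ is centered and $\sigma^2$-sub-Gaussian in $\omega$ for each fixed $u$, then $|\E\phi(\omega,U)|\le\sqrt{2\sigma^2\,\mathrm{MI}(\omega;U)}$ for any random variable $U$.
\end{description}

The next lemma belongs to the theory of random polytopes with vertices in the cube \citep[see][]{gh}. We include a proof.

\begin{lemma}[A cube inside a polytope with few vertices]
\label{lem:cube}
For integers $1\le q\le k$, there is $\cV\subset\{\pm1\}^k$ with $|\cV|\le(k+1)^211^q$ whose convex hull contains $[-r,r]^k$, where $r=\sqrt{q/(8k)}$.
\end{lemma}

\begin{proof}
Split $[k]$ into $q$ blocks of size at most $2k/q$. Fix $u\in\R^k$ and let $v$ be uniform on $\{\pm1\}^k$. For a block $B$, we have $\E\langle u_B,v_B\rangle^4\le3\|u_B\|_2^4$. The Paley--Zygmund inequality and symmetry give
\[
\proba\big(\langle u_B,v_B\rangle\ge\|u_B\|_2/2\big)\ge3/32>1/11 .
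\]
Also $\|u_B\|_2/2\ge r\|u_B\|_1$. By independence of the blocks, $E_u:=\{v:\langle u,v\rangle\ge r\|u\|_1\}$ has probability at least $11^{-q}$. By Sauer's lemma, halfspaces cut at most $(2^k+1)^{k+1}<e^{(k+1)^2}$ distinct subsets out of $\{\pm1\}^k$. A set of $(k+1)^211^q$ independent uniform vertices misses a given $E_u$ with probability at most $e^{-(k+1)^2}$. Hence some such set $\cV$ meets every $E_u$. Its support function is then at least $r\|u\|_1$, which is the support function of $[-r,r]^k$.
\end{proof}

\section{Proofs of main results}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:setting}}

\paragraph{A common model.}
Take $\cS=\{\pm1\}$, integers $q,k\ge1$, and an amplitude $0\le a\le0.01$. Fix a $C^\infty$ function $\psi:\R\to[0,1]$, compactly supported in $(0,1)$, that equals $1$ on an interval of length $0.999$. For $\theta\in\R^k$ put
\[
\psi_\theta(t):=\sum_{l=1}^k\theta_l\,\psi(kt-l+1).
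\]
Let $L,S,T,\Xi,I$ be independent, with $L,S$ uniform on $\{\pm1\}$, $T,\Xi$ uniform on $[0,1]$, and $I$ uniform on $[q]$. Set $Y=T/100$ if $L=-1$, and $Y=1-T/100$ if $L=1$. Conditioning on $Y$ is then the same as conditioning on $(L,T)$. For $\theta\in\{\pm1\}^k$ and $\omega\in\{0,1\}^q$, draw $W\in\{\pm1\}$ with
\begin{equation}
\label{eq:model}
\E[W\mid L,S,T,\Xi,I]=0.98\,L+a\,S\,\omega_I\,\psi_\theta(T).
\end{equation}
Let $X:=(W,I,T,\Xi)$, and denote the law of $(X,S,Y)$ by $P_{\theta,\omega}$.

We have $L=\chi(Y)$ for a fixed $C^\infty$ function $\chi$, and $T=T(Y)$ with $T(y):=100\min(y,1-y)$. The bumps have disjoint supports and vanish for $t\ge1$. So the functions $y\mapsto k^{-\beta}\psi_v(T(y))$, $v\in\{\pm1\}^k$, lie in a H\"older ball whose radius depends only on $\beta$. We fix $H_0(\beta)\ge1$ such that
\begin{equation}
\label{eq:holder}
b_0+b_1\chi+b_2k^{-\beta}\psi_v\circ T\in\Sigma(\beta,H_0(\beta))
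\quad\text{for all }k,\ v\in\{\pm1\}^k,\ |b_0|,|b_1|,|b_2|\le1 .
\end{equation}

For a randomized predictor $Q$, let $A:=1$ if $\widehat Y>1/2$ and $A:=-1$ otherwise. Since $S$ is uniform and independent of $Y$,
\begin{equation}
\label{eq:gammaA}
\gamma_{Q,(1/2,s)}(Y)=-\tfrac s4\,\E[AS\mid Y].
\end{equation}
If $\widehat Y\in\{0,1\}$, the same formula holds at every threshold, and for both losses
\begin{equation}
\label{eq:riskup}
R(Q)\le0.01+\proba(A\ne L).
\end{equation}
For any $Q$, we can write $\E[A\mid X,S]=u+Wv$, where $u,v\in[-1,1]$ are functions of $(I,T,\Xi,S)$. Put
\[
\bar u(t):=\E[uS\mid T=t],\qquad v_i(t):=\E[v\mid I=i,T=t],\qquad\bar v_i:=\int_0^1v_i(t)\,dt .
\]
These quantities are determined by $Q$, because the law of $(I,T,\Xi,S)$ does not depend on $(\theta,\omega)$.

\begin{lemma}[Accuracy forces unfairness]
\label{lem:master}
Draw $\theta$ uniformly, draw $\omega$ independently from any prior, and run a learning rule on a sample from $P_{\theta,\omega}$. With expectations taken over the prior and the sample,
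\begin{equation}
\label{eq:master}
\E\,\cU(\widehat Q)\ge\frac a4\Big(\E\Big[\frac1q\sum_i\omega_i\bar v_i\Big]-0.001-11a\sqrt{n/k}\Big).
\end{equation}
If moreover $\E R(\widehat Q)\le0.04$, then $\E[q^{-1}\sum_i\bar v_i]\ge2/3$.
\end{lemma}

\begin{proof}
Fix a predictor $Q$. The sign $L$ is centered and independent of $(I,T,\Xi,S)$, so \eqref{eq:model} gives
\[
\E[AL]=\frac{0.98}q\sum_i\bar v_i,\qquad
\E[AS\mid T=t]=\bar u(t)+a\psi_\theta(t)v^\omega(t),\quad\text{where } v^\omega:=\frac1q\sum_i\omega_iv_i .
\]
On $\{A\ne L\}$ the loss is at least $0.49^2>0.24$. Hence $R(Q)\ge0.12(1-\E[AL])$, which proves the second claim.

By \eqref{eq:gammaA} and Jensen's inequality,
\[
4\,\cU(Q)\ge\int_0^1|\bar u(t)+a\psi_\theta(t)v^\omega(t)|\,dt .
\]
Fix $t$ and $l$ with $\psi(kt-l+1)=1$. Condition on $\omega$ and on all coordinates of $\theta$ except $\theta_l$. Let $p_\pm$ be the densities of the sample and seed when $\theta_l=\pm1$, and let $\mathrm{TV}$ be their total variation distance. We use $|x+x'|+|x-x'|\ge2|x'|$ and $|v^\omega|\le1$. The conditional expectation of the integrand is at least
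\[
a\int|v^\omega(t)|\min(p_+,p_-)\ge a\Big(\int|v^\omega(t)|\,\frac{p_++p_-}2-\mathrm{TV}\Big).
\]
The two laws of one observation differ only when $T$ is in the $l$-th bin, which has probability $1/k$. There, the conditional means of $W$ differ by at most $2a$ and lie in $[-0.99,0.99]$. The conditional $\chi^2$ divergence is thus at most $4a^2/(1-0.99^2)\le202a^2$. The Kullback--Leibler divergence between the samples is at most $202na^2/k$, and Pinsker's inequality gives $\mathrm{TV}\le11a\sqrt{n/k}$. The values of $t$ considered form a set of measure at least $0.999$. Integrating over them proves \eqref{eq:master}.
\end{proof}

\begin{lemma}[Hidden unfair cells]
\label{lem:cells}
Suppose that $\cF$ contains all $\{0,1\}$-valued functions of $(W,I)$, and that a rule satisfies $\E R(\widehat Q)-R_0^\star\le0.01$ under every $P_{\theta,\omega}$. If $k\ge q$ and $n^2a^4\le10^{-16}kq$, then $\E\,\cU(\widehat Q)\ge a/400$ under some $P_{\theta,\omega}$.
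\end{lemma}

\begin{proof}
Let the $\omega_i$ be independent Bernoulli variables with mean $0.02$. Consider the predictor equal to $(1+W)/2$ when $\omega_I=0$, and to $0$ otherwise. Its law given $(Y,S)$ does not depend on $S$, so it is exactly fair. By \eqref{eq:riskup}, its risk is at most $0.02+\sum_i\omega_i/(2q)$. Averaging over the prior gives $\E R_0^\star\le0.03$. Hence $\E R(\widehat Q)\le0.04$, and $\E[q^{-1}\sum_i\bar v_i]\ge2/3$ by Lemma~\ref{lem:master}.

We bound the information on $\omega$ by a second-moment computation, as in \citet{ingster}. Let $P_0$ be the law with $a=0$. The density of $P_{\theta,\omega}$ with respect to $P_0$ is
\[
p_{\theta,\omega}=1+\frac{aWS\omega_I\psi_\theta(T)}{1+0.98WL}.
\]
It follows that
\[
\E_0[p_{\theta,\omega}\,p_{\theta',\omega}]=1+x\langle\theta,\theta'\rangle,
\qquad x:=\frac{a^2\int\psi^2}{(1-0.98^2)k}\cdot\frac1q\sum_i\omega_i\le\frac{26a^2}k .
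\]
Let $\bar P_\omega:=\E_\theta P_{\theta,\omega}^{\otimes n}$. With $\theta,\theta'$ independent and uniform,
\[
\mathrm{KL}(\bar P_\omega\|P_0^{\otimes n})\le\log\E\big(1+x\langle\theta,\theta'\rangle\big)^n
\le\frac{kn^2x^2}2\le\frac{338\,n^2a^4}k .
\]
Therefore $\mathrm{MI}(\omega;\cD_n)\le338\cdot10^{-16}q$, and an independent seed adds no information. For fixed $\bar v$, the variable $q^{-1}\sum_i(\omega_i-0.02)\bar v_i$ is centered and $1/(4q)$-sub-Gaussian. By (F4),
\[
\E\Big[\frac1q\sum_i\omega_i\bar v_i\Big]\ge0.02\cdot\frac23-13\cdot10^{-8}\ge0.013 .
\]
Finally, $a\sqrt{n/k}\le10^{-4}(q/k)^{1/4}\le10^{-4}$. The parenthesis in \eqref{eq:master} is thus at least $0.01$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:imposs}}
Take $q=1$, $a=0.01$ and $k=10^8n^2$, and let $\cF$ be the four $\{0,1\}$-valued functions of $W$. Lemma~\ref{lem:cells} gives the claim. \qed

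\subsubsection*{Proof of Theorem~\ref{thm:lower}}
By \eqref{eq:regimes}, $\eps_n(d)\le3\max\{\rho_n(d),\kappa_n(d)\}$ in the stated range. It suffices to construct one class for each term.

\paragraph{Step 1: the term $\rho_n$.}
Let $1\le q\le n^{1/(2\beta+1)}$. Let $\cF$ be any class of functions of $(W,I,S)$ that contains all $\{0,1\}$-valued functions of $(W,I)$. Take
\[
k:=\lceil(n^2/q)^{1/(4\beta+1)}\rceil,\qquad a:=10^{-4}2^{-\beta}\rho_n(q).
\]
Then $k\ge q$, $a\le k^{-\beta}$ and $n^2a^4\le10^{-16}kq$. For any $B\subset\{\pm1\}\times[q]$,
\[
\proba\big((W,I)\in B,\,S=s\mid Y=y\big)=\frac1{4q}\sum_{(w,i)\in B}\big\{1+0.98w\chi(y)+aws\,\omega_i\psi_\theta(T(y))\big\}.
\]
By \eqref{eq:holder}, every $P_{\theta,\omega}$ belongs to $\cP_\beta(\cF)$. Lemma~\ref{lem:cells} gives the lower bound $c\rho_n(q)$. With $q=\lfloor d/2\rfloor$, the smallest such class has $2^{2q}\le e^d$ elements, and $\rho_n(q)\ge c\rho_n(d)$.

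\paragraph{Step 2: a class of correctors.}
Now take $q=1$, $\omega_1=1$ and $k:=\lceil(dn)^{1/(2\beta+2)}\rceil$, so that $d\le k\le n$. Apply Lemma~\ref{lem:cube} with $\lfloor d/5\rfloor\ge d/10$ blocks. It provides a set $\cV$ whose convex hull contains $[-r,r]^k$, with $r\ge\sqrt{d/(80k)}$. Let $\cF$ consist of the constant $0$, the predictor $f_0:=(1+W)/2$, and the \emph{correctors}
\[
f_v:=\one\big\{\Xi\le\tfrac12\big(1+Sk^{-\beta}\psi_v(T)\big)\big\},\qquad v\in\cV .
\]
Since $d\ge10\log n$, we have $|\cF|\le6n^211^{d/5}\le e^d$. The choice of $k$ gives
\[
k^{-\beta}\sqrt{d/k}\ge2^{-\beta-1/2}\kappa_n(d),\qquad\sqrt{k/n}\ge\kappa_n(d).
\]
We can therefore take $a=c\kappa_n(d)$ with
\[
49a\le rk^{-\beta}\qquad\text{and}\qquad a\sqrt{n/k}\le0.01 .
\]
In particular $a\le\min\{0.01,k^{-\beta}\}$. For $z\in[0,1)$, we have
\[
\proba(f_v\le z,\,S=s\mid Y=y)=\tfrac14\big\{1-sk^{-\beta}\psi_v(T(y))\big\}.
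\]
The other two predictors are covered by the formula of Step~1. So $P_{\theta,\omega}\in\cP_\beta(\cF)$ by \eqref{eq:holder}.

\paragraph{Step 3: the term $\kappa_n$.}
The quantity $\E[AS\mid Y]$ equals $a\psi_\theta(T)$ for $f_0$, and $k^{-\beta}\psi_v(T)$ for $f_v$. Since $49ak^\beta\le r$, there are convex weights $(\pi_v)$ with $\sum_v\pi_vv=-49ak^\beta\theta$. For the mixture $Q^\star:=0.98f_0+0.02\sum_v\pi_vf_v$,
\[
\E[AS\mid Y]=0.98\,a\psi_\theta(T)-0.02\cdot49\,a\psi_\theta(T)=0 .
\]
By \eqref{eq:gammaA}, $Q^\star$ is exactly fair. It has $\proba(A\ne L)\le0.01+0.02/2$, so $R_0^\star\le0.03$ by \eqref{eq:riskup}. Any rule as in the theorem thus has $\E R(\widehat Q)\le0.04$. Lemma~\ref{lem:master} gives
\[
\E\,\cU(\widehat Q)\ge\frac a4\Big(\frac23-0.001-0.11\Big)\ge\frac a8\ge c\kappa_n(d).
\]
This bound on the prior average also holds for some $P_{\theta,\omega}$. \qed

\subsection{Proofs of Section~\ref{sec:algorithm}}

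\subsubsection*{Proof of Proposition~\ref{prop:key}}

Fix $j=(z,s)$ and drop it from the notation. Write $\eps:=\eps_n(D)$. By homogeneity, it suffices to prove
\begin{equation}
\label{eq:goal}
\big|G(V)-\|\gamma_V\|^2\big|\le C(\eps\|\gamma_V\|+\eps^2)\qquad\text{for all }\|V\|_1\le1 .
\end{equation}
We use at most $e^{CD}$ events. By enlarging the constants in their statements, each can be given failure probability $e^{-C'D}$ with $C'$ as large as needed. Since $|\cJ|/\delta\le e^D$, a union bound that also runs over $j$ gives total failure probability at most $\delta/2$.

Set $k:=\lceil(Dn)^{1/(2\beta+2)}\rceil$ and $\beta_0:=\min(\beta,1/2)$. The definitions of $m$ and $k$ give
\begin{equation}
\label{eq:scales}
m^{-\beta}+n^{-\beta_0}+\sqrt{\frac{k+D}n}\le C\eps,
\qquad
\frac{\sqrt{(m+D)D}}n+k^{-\beta}\sqrt{\frac Dn}\le C\eps^2 .
\end{equation}
The bound $n^{-\beta_0}\le\eps$ is the only place where $\beta\ge1/4$ is used.

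Choose a nonrandom $\cF_0\subset\cF$ with $\log|\cF_0|\le CD$ as follows. If $\log|\cA_z|\le d$, take one predictor for each set in $\cA_z$. Otherwise take one for each set in a $1/n$-net given by (F2). In Steps 1--4, $V$ is supported on $\cF_0$ and $\|V\|_1\le1$.

\paragraph{Step 1: approximation and matching errors.}
Let $F_f(y):=\proba(f(X,S)\le z\mid Y=y)$ and $e(y):=\proba(S=s\mid Y=y)$. Sums and products of H\"older functions are H\"older, so $F_f$, $e$ and $\gamma_f$ belong to $\Sigma(\beta,C)$. So does $\gamma_V$. We identify $\gamma_V$ with the vector $(\gamma_V(Y_{4i}))_{i\le N}$. Taylor's formula on each bin gives
\begin{equation}
\label{eq:taylor}
\|\gamma_V-\Pi_l\gamma_V\|_N\le Cl^{-\beta}\qquad\text{for all }l\ge1 .
\end{equation}

Condition on the responses. The pairs $(X_i,S_i)$ are then independent, each with its conditional law given $Y_i$. Expanding the product, a matched pair with responses $y,y'$ yields a coordinate with mean
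\[
\tfrac12\{\gamma_f(y)+\gamma_f(y')\}+\tfrac12\{F_f(y)-F_f(y')\}\{e(y)-e(y')\}.
\]
Let $\Delta_i:=Y_{4i}-Y_{4i-3}$. All these functions are bounded and $\beta_0$-H\"older, so in block $i$ this mean is within $C\Delta_i^{\beta_0}$ of $\gamma_f(Y_{4i})$. Since $\sum_i\Delta_i\le1$ and $2\beta_0\le1$, Jensen's inequality gives $N^{-1}\sum_i\Delta_i^{2\beta_0}\le N^{-2\beta_0}$. We may thus write
\begin{equation}
\label{eq:decomp}
Z(V)=\gamma_V+b(V)+\xi(V),\qquad Z'(V)=\gamma_V+b'(V)+\xi'(V),
\end{equation}
where all terms are linear in $V$. The biases depend only on the responses and satisfy $\|b(V)\|_N+\|b'(V)\|_N\le C\eps$. Given the responses, the families $\xi$ and $\xi'$ are independent, and each $\xi(f)$ and $\xi'(f)$ satisfies the conditions of (F1). Comparing each response with the last one of its block gives, in the same way,
\begin{equation}
\label{eq:Nn}
\big|\|\gamma_V\|_N-\|\gamma_V\|_n\big|\le C\eps .
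\end{equation}

\paragraph{Step 2: noise terms for single predictors.}
The rank of $\Pi_l$ is at most $\lceil\beta\rceil l$. By the second part of (F1) and \eqref{eq:scales}, for all $f\in\cF_0$,
\begin{equation}
\label{eq:norms}
\|\Pi\xi(f)\|_N\le C\sqrt{(m+D)/n},\qquad\|\Pi_k\Pi\xi(f)\|_N\le C\eps .
\end{equation}
The same holds for $\xi'$. Next apply the first part of (F1), conditionally on the responses and on $\xi'$. For all $f,g\in\cF_0$,
\[
|\langle\Pi\xi(f),u\rangle_N|\le C\|u\|_N\sqrt{D/n}
\qquad\text{for }u\in\{\gamma_g-\Pi_k\gamma_g,\ b'(g),\ \Pi\xi'(g)\}.
\]
These three vectors have norms at most $Ck^{-\beta}$, $C\eps$ and $C\sqrt{(m+D)/n}$. By \eqref{eq:scales},
\begin{equation}
\label{eq:cross}
|\langle\Pi\xi(f),\gamma_g-\Pi_k\gamma_g\rangle_N|+|\langle\Pi\xi(f),b'(g)\rangle_N|+|\langle\Pi\xi(f),\Pi\xi'(g)\rangle_N|\le C\eps^2 .
\end{equation}
The same holds with primed and unprimed quantities exchanged.

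\paragraph{Step 3: passing to mixtures.}
By convexity, \eqref{eq:norms} holds with $V$ in place of $f$. By bilinearity, \eqref{eq:cross} holds with $(V,V)$ in place of $(f,g)$. Omitting the argument $V$, \eqref{eq:decomp} gives
\[
G(V)=\langle\Pi(\gamma+b),\Pi(\gamma+b')\rangle_N+\langle\Pi\xi,\gamma+b'\rangle_N+\langle\Pi\xi',\gamma+b\rangle_N+\langle\Pi\xi,\Pi\xi'\rangle_N .
\]
By \eqref{eq:taylor} with $l=m$, both vectors in the first inner product are within $C\eps$ of $\gamma$. That term therefore differs from $\|\gamma\|_N^2$ by at most $C(\eps\|\gamma\|_N+\eps^2)$. For the term $\langle\Pi\xi,\gamma\rangle_N$, split $\gamma$ at the resolution $k$:
\[
|\langle\Pi\xi,\gamma\rangle_N|\le\|\Pi_k\Pi\xi\|_N\|\gamma\|_N+|\langle\Pi\xi,\gamma-\Pi_k\gamma\rangle_N|\le C(\eps\|\gamma\|_N+\eps^2).
\]
The term $\langle\Pi\xi',\gamma\rangle_N$ is bounded in the same way. The remaining ones are covered by \eqref{eq:cross}. Hence
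\begin{equation}
\label{eq:emp}
\big|G(V)-\|\gamma_V\|_N^2\big|\le C(\eps\|\gamma_V\|_N+\eps^2).
\end{equation}

\paragraph{Step 4: from the empirical norm to the population norm.}
The class $\cG$ of all these $\gamma_V$ is convex, symmetric and almost surely bounded by $1$. For $t>0$, let $\hat t:=\sup\{\|g\|_n:g\in\cG,\ \|g\|\le t\}$. Given the responses, split $(g(Y_i))_{i\le n}$ into its orthogonal projection onto the piecewise polynomials on $k$ bins and a residual.

By the Cauchy--Schwarz inequality, the projections contribute at most $\hat t\sqrt{\lceil\beta\rceil k/n}$ to the conditional Rademacher average. The residuals lie in the symmetric convex hull of $|\cF_0|$ vectors of $\|\cdot\|_n$-norm at most $Ck^{-\beta}$. By the sub-Gaussian maximal inequality, they contribute at most $Ck^{-\beta}\sqrt{D/n}$. Symmetrization and contraction give $\E\hat t^2\le t^2+8\mathfrak R(t)$. Together with \eqref{eq:scales},
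\[
\mathfrak R(t)\le C\eps\sqrt{t^2+8\mathfrak R(t)}+C\eps^2,
\qquad\text{so that}\qquad
\mathfrak R(t)\le C(\eps t+\eps^2).
\]
Since $n\eps^2\ge D\ge\log n$, (F3) applies with $t$ a large multiple of $\eps$. With \eqref{eq:Nn}, it gives $|\|\gamma_V\|_N-\|\gamma_V\||\le C\eps$ for all these $V$. Substituting in \eqref{eq:emp} proves \eqref{eq:goal} for $V$ supported on $\cF_0$.

\paragraph{Step 5: the whole class.}
The quantities $Z(f)$, $Z'(f)$ and $\gamma_f$ depend only on the set $\{f\le z\}$. If $\log|\cA_z|\le d$, the proof is complete. Otherwise, map each $f$ to some $f^0\in\cF_0$ such that $B_f:=\{f\le z\}\triangle\{f^0\le z\}$ has probability at most $1/n$. By (F2), $P_n(B_f)\le CD/n$ for all $f$. Also $|\gamma_f-\gamma_{f^0}|(Y)\le\proba(B_f\mid Y)\le1$. If $V^0$ is the image of $V$ under this map, then $\|V^0\|_1\le1$ and
\[
\|\gamma_V-\gamma_{V^0}\|\le n^{-1/2},\qquad
\|Z(V)-Z(V^0)\|_N+\|Z'(V)-Z'(V^0)\|_N\le C\sqrt{D/n}.
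\]
By \eqref{eq:decomp}, \eqref{eq:norms} and Step~4, both $\|\Pi Z(V^0)\|_N$ and $\|\Pi Z'(V^0)\|_N$ are at most $\|\gamma_{V^0}\|+C\eps+C\sqrt{(m+D)/n}$. Using \eqref{eq:scales},
\[
|G(V)-G(V^0)|\le C\sqrt{\frac Dn}\Big(\|\gamma_{V^0}\|+\eps+\sqrt{\frac{m+D}n}\Big)\le C(\eps\|\gamma_V\|+\eps^2).
\]
Thus \eqref{eq:goal} for $V^0$ implies \eqref{eq:goal} for $V$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: termination.}
This is the descent argument for non-convex Frank--Wolfe \citep{lacoste}. On a segment between two mixtures, parametrized by $[0,1]$, the function $G_j$ is a quadratic polynomial with $|G_j|\le1/4$, $|G_j'|\le1$ and $|G_j''|\le2$. The derivative $2(G_j-\tau)_+G_j'$ of $(G_j-\tau)_+^2$ is therefore $3$-Lipschitz. So the derivative of $\Phi$ is $\Lambda$-Lipschitz, with $\Lambda:=3|\cJ|n^2$. The step size is $t=n^{-1/2}/\Lambda$, and each update decreases $\Phi$ by at least
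\[
tn^{-1/2}-\Lambda t^2/2=1/(2n\Lambda).
\]
For the constant predictor $Z_j=Z_j'=0$, so initially $\Phi\le1$. Since $\Phi\ge0$, there are at most $2n\Lambda=6|\cJ|n^3$ updates.

\paragraph{Step 2: uniform control of the risk.}
We have $\ell(y,v)=\ell(y,1)-\int_0^1\partial_2\ell(y,z)\one\{v\le z\}\,dz$, with $|\partial_2\ell|\le2$. For each $z$, the class $\cA_z$ induces at most $e^{2d}$ patterns on the sample, by Sauer's lemma. Symmetrization and the sub-Gaussian maximal inequality, applied inside the integral, give $\E\sup_f|\widehat R(f)-R(f)|\le C\sqrt{(d+1)/n}$. By the bounded differences inequality and linearity, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:risk}
\sup_{Q\in\Delta(\cF)}|\widehat R(Q)-R(Q)|\le C\sqrt{D/n}.
\end{equation}
From now on, assume that \eqref{eq:key} and \eqref{eq:risk} hold.

\paragraph{Step 3: comparison with a fair mixture.}
Let $Q^\star\in\Delta(\cF)$ satisfy $\cU(Q^\star)\le\alpha$. By \eqref{eq:key},
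\[
G_j(Q^\star)\le\alpha^2+\alpha\eta+\eta^2,\qquad
G_j(\widehat Q-Q^\star)\ge\min_{x\ge0}(x^2-\eta x-\eta^2)=-\tfrac54\eta^2 .
\]
Since $G_j$ is a quadratic form, its derivative at $\widehat Q$ in the direction $\widehat Q-Q^\star$ equals
\[
G_j(\widehat Q)-G_j(Q^\star)+G_j(\widehat Q-Q^\star)\ \ge\ G_j(\widehat Q)-\tau .
\]
The stopping rule and linearity give $\cL_{\widehat Q}(\widehat Q-Q^\star)\le n^{-1/2}$. Inserting the nonnegative multipliers $\lambda_j=2n^2(G_j(\widehat Q)-\tau)_+$, we obtain
\begin{equation}
\label{eq:stationary}
\widehat R(\widehat Q)+2n^2\sum_{j\in\cJ}\big(G_j(\widehat Q)-\tau\big)_+^2\le\widehat R(Q^\star)+n^{-1/2}.
\end{equation}

\paragraph{Step 4: conclusion.}
Drop the sum in \eqref{eq:stationary}, use \eqref{eq:risk}, and take the infimum over $Q^\star$. This gives the risk bound. The right-hand side of \eqref{eq:stationary} is at most $2$, so $G_j(\widehat Q)\le\tau+1/n\le\tau+\eta^2$ for every $j$. By \eqref{eq:key}, the number $x:=\|\gamma_{\widehat Q,j}\|$ satisfies
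\[
(x-\eta/2)^2\le(\alpha+2\eta)^2+\tfrac94\eta^2 .
\]
Hence $x\le\alpha+4\eta$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:minimax}}

For the upper bound, apply Theorem~\ref{thm:upper} with $\alpha=0$, $\delta=1/n$ and $\eta=C_0\eps_n(D)$. Then $d\le D\le2d\le n$. The failure event contributes at most $1/n$ to each expectation.

If $d\le n^{1/(2\beta+1)}$, the lower bound for both losses follows from Theorem~\ref{thm:lower}, because $\eps_n(d)\le3$. Otherwise $\eps_n(d)\le3\sqrt{d/n}$ by \eqref{eq:regimes}. Let $X$ take $\lfloor d\rfloor$ values, let $\cF$ be all $\{0,1\}$-valued functions of $X$, let $Y\in\{0,1\}$, and let $S$ be independent of $(X,Y)$. Every element of $\cF$ is then fair, and Assumption~\ref{ass:smooth} holds by affine interpolation. Under the absolute loss, predicting $v\in[0,1]$ has the same risk as predicting the label $1$ with probability $v$. The problem is thus binary classification with a class of VC dimension $\lfloor d\rfloor$. Its minimax expected excess risk is at least $c\sqrt{d/n}$ \citep{devroye}. \qed

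\subsection{Proofs of Section~\ref{sec:post}}

\subsubsection*{Proof of Theorem~\ref{thm:post}}

(i) Fix $j=(z,s)$. For $f\in\cF_g$, the set $\{f\le z\}$ is a union of cells $\{g(X,S)=b,\,S=s'\}$. Hence every $\gamma_{V,j}$ belongs to the span $E$ of the $M|\cS|\le D$ functions
\[
y\mapsto\Cov\big(\one\{g(X,S)=b,\,S=s'\},\one\{S=s\}\mid Y=y\big).
\]
In Steps 2--4 of the proof of Proposition~\ref{prop:key}, replace the projections onto piecewise polynomials on $k$ bins by the orthogonal projections onto the evaluation vectors of $E$. Their rank is at most $D$, and the residuals of all $\gamma_{V,j}$ vanish. So $\sqrt{(k+D)/n}$ is replaced by $\sqrt{2D/n}$, and $k^{-\beta}\sqrt{D/n}$ by $0$. The remaining terms of \eqref{eq:scales} obey the stated bounds with $\eps=\sqrt{D/n}+\rho_n(D)$. The rest of that proof, and the proof of Theorem~\ref{thm:upper}, are unchanged.

(ii) In the model \eqref{eq:model}, take $q=\lfloor M/2\rfloor$ and let $g$ encode the pair $(W,I)$. The class $\cF_g$ consists of functions of $(W,I,S)$ and contains all $\{0,1\}$-valued functions of $(W,I)$. Step~1 of the proof of Theorem~\ref{thm:lower} gives the lower bound $c\rho_n(q)$, and $q\ge M/3$. \qed

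\end{document}
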